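# A Nearly Tight Analysis of Block Gradient Descent for PCA from a Random Start

Claude

*Autonomous unpublished manuscript*

## Abstract

We analyze Riemannian gradient descent for the top-$k$ eigenspace of a real symmetric $n\times n$ matrix with relative eigengap $\Delta$. For $k=1$, Xu and Li proved the rate $O(\frac{1}{\max\{\Delta,\epsilon\}}\log\frac n\epsilon)$ and left the block case open. We prove this rate for every $k$, up to an additive term $k\,\mathrm{polylog}(k/\max\{\Delta,\epsilon\})$ beside the logarithm. The method is run from a uniformly random point, with a constant step-size and no perturbations. The step-size may be any fixed fraction of the stability threshold $2/(\lambda_1-\lambda_n)$, which doubles the earlier range. For $k=1$ the additive term is absent, and the worst-case rate improves from $O(\frac1\epsilon\log\frac n\epsilon)$ to $\Theta(\frac1\epsilon\log n)$. For all $k$ we give lower bounds that match the leading terms when $n$ is large.

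## 1 Introduction

PCA is one of the simplest non-convex problems to which gradient descent is routinely applied. Given a symmetric $A\in\mathbb R^{n\times n}$ and $1\le k<n$, it asks for

$$\min_{X\in\mathbb R^{n\times k},\ X^\top X=I} f(X)=-\tfrac12\operatorname{tr}(X^\top AX).\tag{1}$$

For $k=1$, Xu and Li [1] showed that randomly initialized Riemannian gradient descent (RGD) solves Problem (1) in $O(\frac{1}{\max\{\Delta,\epsilon\}}\log\frac n\epsilon)$ iterations. They write each iterate as a scalar polynomial in $A$ applied to the initial vector. No such representation exists for $k>1$ (see Section 6), and they single out this case as an open problem. The block iterates may pass near many saddle points, and each passage changes how they approach the next.

We study the derivative of the $t$-th iterate with respect to the initial point. An operator inequality shows that this derivative is exponentially large on every slow trajectory. A covering argument shows that its expectation is much smaller. Slow trajectories must therefore be rare. Our contributions are the following.

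- We prove global gap-dependent and gap-independent rates for block RGD. They are linear in $1/\max\{\Delta,\epsilon\}$ up to logarithms, and logarithmic in $n$.
- We cover all step-sizes that are a fixed fraction of $2/(\lambda_1-\lambda_n)$. For $k=1$ we also remove the factor $\log\frac1\epsilon$ from the worst-case rate of [1].
- We prove lower bounds of both types for every $k$.

## 2 Related Work

For $k=1$, Ding et al. [2] obtained linear dependence on $1/\Delta$ for positive definite matrices. Xu and Li [1] treated all symmetric matrices and added a gap-free bound, with step-size at most $1/(\lambda_1-\lambda_n)$. The rate $\frac1\epsilon\log n$ is classical for the power method [3].

For blocks, Xu and Gao [4] obtained rates quadratic in the inverse gap. Alimisis and Vandereycken [5] proved gap-dependent and gap-free rates for descent along geodesics, from starting points within distance $\pi/2$ of the solution. When $n\gg k\ge2$, a random start has distance about $\sqrt k\,\pi/2$ and is not covered. The accelerated method of [6] also needs a local start. Wang, Hu and Wai [7] recently found the sharp gradient-dominance constant, which vanishes as the largest principal angle tends to $\pi/2$. Their asynchronous method contains RGD as a special case. Its rate scales as $\Delta^{-3/2}$ in a prescribed basin and as $\Delta^{-1}$ locally.

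Table 1: Rates for Problem (1). Factors depending on $k$ or on the initial angles are suppressed.

| | Block size | Start | Gap dependence | Gap-free |
|---|---|---|---|---|
| Xu and Li [1] | $1$ | random | $\Delta^{-1}$ | yes |
| Alimisis and Vandereycken [5] | any | distance $<\pi/2$ | $\Delta^{-1}$ | yes |
| Wang et al. [7] | any | basin / local | $\Delta^{-3/2}$ / $\Delta^{-1}$ | no |
| This work | any | random | $\tilde O(\Delta^{-1})$ | yes |

Global block guarantees are known for methods that multiply the iterate by a matrix and then orthonormalize, such as subspace iteration [8] and Oja's algorithm [9]. For general objectives, gradient descent avoids strict saddles almost surely [10], but may need exponential time to do so [11].

Our covering argument adapts Yomdin's reparametrization method for volume growth [12]. The boundary value problems in it are of the classical Lyapunov–Perron type, and detecting expansion by an indefinite quadratic form is a standard idea in hyperbolic dynamics. The moving frame below is a discrete counterpart of Brockett's double-bracket flow [13].

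## 3 Notions and Notations

Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $A$, with orthonormal eigenvectors $v_i$. Assume $L=\lambda_1-\lambda_n>0$, since otherwise $f$ is constant. Put

$$\Delta=\tfrac1L\min\{\lambda_i-\lambda_j:\ i\le k<j,\ \lambda_i>\lambda_j\},\qquad\bar\lambda=\tfrac12(\lambda_k+\lambda_{k+1}).$$

We allow $\lambda_k=\lambda_{k+1}$, and for $k=1$ this is the gap of [1]. We measure accuracy by

$$\operatorname{err}(X)=\tfrac1L\max_{i\le k}\big(\lambda_i-\lambda_i(X^\top AX)\big),\qquad d^2(X)=\sum_{\lambda_i>\bar\lambda}\big(1-\|X^\top v_i\|^2\big)+\sum_{\lambda_i<\bar\lambda}\|X^\top v_i\|^2 .$$

The first controls each Ritz value. The second vanishes exactly on the solution set. If $\lambda_k>\lambda_{k+1}$, it is twice the sum of the squared sines of the principal angles to the top eigenspace.

**Algorithm.** Draw $X_0$ uniformly among matrices with orthonormal columns, and iterate

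$$Y_t=X_t+\eta(I-X_tX_t^\top)AX_t,\qquad X_{t+1}=Y_t(Y_t^\top Y_t)^{-1/2}.\tag{2}$$

Orthonormalizing by QR gives the same subspaces. We fix $\sigma\in(0,1]$ and assume throughout that

$$\sigma\le h:=\eta L\le2-\sigma .$$

Constants $c,C>0$ depend only on $\sigma$ and may change between occurrences. We take $\epsilon,\delta\in(0,\frac12)$. The additive term in our bounds is $\chi_1=0$ and

$$\chi_k(u)=k\,\log^2(16ku)\,\log^4\!\big(k\log(16ku)\big)\qquad(k\ge2).$$

**Moving frame.** In all proofs we replace $A$ by $\eta(A-\lambda_nI)$ and $\eta$ by $1$. The iterates are unchanged, and now $\lambda_n=0$ and $\lambda_1=h$. A scalar added to a matrix means that multiple of the identity.

Complete $X_0$ to a Haar-distributed orthogonal matrix $Q_0$. Define $Q_t=[X_t,X_t^\perp]$ by $Q_{t+1}=Q_t\,\mathcal U(B_t)$, where

$$B_t=Q_t^\top AQ_t=\begin{pmatrix}M_t&G_t^\top\\G_t&N_t\end{pmatrix},\qquad \mathcal U(B)=\begin{pmatrix}I&-G^\top\\G&I\end{pmatrix}\begin{pmatrix}R^{-1}&0\\0&\tilde R^{-1}\end{pmatrix},$$

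with $R=(I+G^\top G)^{1/2}$ and $\tilde R=(I+GG^\top)^{1/2}$. The first $k$ columns of this recursion are (2). In particular,

$$v_i^\top X_{t+1}=v_i^\top X_t\,(1+\lambda_i-M_t)R_t^{-1}.\tag{3}$$

Let $\mu_1(t)\ge\dots\ge\mu_k(t)$ be the eigenvalues of $M_t$, and put

$$\nu(t)=\lambda_{\max}(N_t),\quad \gamma_t=\max\{\nu(t)-\mu_k(t),0\},\quad D_t=\operatorname{diag}(M_t,N_t),\quad \mathcal E_t=\sum_{i\le k}\lambda_i-\operatorname{tr}M_t .$$

The number $\gamma_t$ measures the negative curvature of $f$ at $X_t$. Comparing $D_t$ with $\operatorname{diag}(M_t+\gamma_t,N_t)$ and with $\operatorname{diag}(M_t,N_t-\gamma_t)$ gives

$$\lambda_i(D_t)\le\mu_i(t)+\gamma_t\quad(i\le k),\qquad\lambda_{k+1}(D_t)\ge\nu(t)-\gamma_t.\tag{4}$$

**Fact 1.** *Along every trajectory:*

1. *Each $\mu_i(t)$ is nondecreasing, while $\nu(t)$ and $\gamma_t$ are nonincreasing.*
2. *$\mathcal E_{t+1}\le\mathcal E_t-\frac\sigma2\|G_t\|_F^2$.*
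3. *$\sum_{s\ge2t}\|G_s\|_F^2\le Ck(\gamma_t+1/t)$ for $t\ge1$.*

Fact 1 and all lemmas are proved in the supplementary material.

## 4 Gap-Dependent Analysis

**Theorem 1.** *(a) For every symmetric $A$, with probability at least $1-\delta$, we have $d^2(X_t)\le\epsilon$ for all*

$$t\ge\frac C\Delta\Big(\log\frac n{\delta\epsilon}+\chi_k(1/\Delta)\Big).$$

*(b) Let $n\ge Ck$, $0<\Delta\le\frac14$ and $A=\operatorname{diag}(I_k,(1-\Delta)I_{n-k-1},0)$. With probability at least $\frac34$, we have $d^2(X_t)>\epsilon$ for all $t\le\frac c\Delta\log\frac n\epsilon$, and $\operatorname{err}(X_t)\ge\frac\Delta2$ for all $t\le\frac c\Delta\log\frac nk$.*

**Proof.** (a) Put $g=h\Delta/2$. Every eigenvalue different from $\bar\lambda$ is at distance at least $g$ from it. Also

$$\mathcal E_t=\sum_{\lambda_i>\bar\lambda}(\lambda_i-\bar\lambda)\|v_i^\top X_t^\perp\|^2+\sum_{\lambda_i<\bar\lambda}(\bar\lambda-\lambda_i)\|v_i^\top X_t\|^2,\tag{5}$$

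so $g\,d^2(X_t)\le\mathcal E_t\le h\,d^2(X_t)$.

Apply Theorem 2 below, whose proof does not use this theorem, with accuracy $\Delta/4$. With probability at least $1-\delta$, from time $T_0=\lceil\frac C\Delta(\log\frac n\delta+\chi_k(1/\Delta))\rceil$ on we have

$$M_t\succeq\bar\lambda-g/2,\qquad N_t\preceq\bar\lambda+g/2,\qquad\mathcal E_t\le kg/2 .$$

Since $AX_t-X_tM_t=X_t^\perp G_t$,

$$\|G_t\|_F^2\ge\sum_{\lambda_i<\bar\lambda}\|v_i^\top X_t(\lambda_i-M_t)\|^2\ge\frac g4\sum_{\lambda_i<\bar\lambda}(\bar\lambda-\lambda_i)\|v_i^\top X_t\|^2 .$$

The identity $AX_t^\perp-X_t^\perp N_t=X_tG_t^\top$ bounds the other sum in (5) in the same way. Thus $\|G_t\|_F^2\ge g\mathcal E_t/8$. Fact 1(2) now gives $d^2(X_t)\le k\exp(-\sigma g(t-T_0)/16)$, which proves (a).

(b) Split $X_t$ into row blocks $U_t,W_t,z_t$ according to the three eigenvalues. Since $\mathbb E\|U_0\|_F^2=k^2/n$ and $\mathbb E\|z_0\|^2=k/n$, with probability at least $\frac34$ we have

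$$\|U_0\|_F^2\le8k^2/n\le k/4,\qquad\|z_0\|^2\le8k/n\le1/4 .$$

On this event $\|W_0\|_F^2\ge k/2$. For every $t$,

$$0\preceq h-M_t\preceq h\Delta+h\|z_t\|^2,\qquad\|G_t\|_2\le\|(A-h)X_t\|_2\le h\Delta+h\|z_t\| .$$

If $\|z_t\|^2\le\frac14$, then $h/2\preceq M_t\preceq h$, and (3) gives $\|z_{t+1}\|\le(1-\sigma/2)\|z_t\|$. Hence $\sum_t\|z_t\|^2\le C$.

Apply (3) to the other two blocks. Using $1+h(1-\Delta)-M_t\succeq1-2\Delta$ and $\exp(-\|G_t\|_2^2/2)\preceq R_t^{-1}\preceq I$, we get

$$\|U_t\|_F^2\le C\,\frac{k^2}n\,e^{4\Delta t},\qquad\|W_t\|_F^2\ge ck\,e^{-C\Delta t}.$$

For $t\le\frac c\Delta\log\frac nk$ the first bound gives $\|U_t\|_F^2\le k/2$. Then $d^2(X_t)>\epsilon$ and $\operatorname{err}(X_t)\ge\mathcal E_t/(kh)\ge\Delta/2$. The second bound gives $d^2(X_t)>\epsilon$ for $t<\frac1{C\Delta}\log\frac{ck}\epsilon$. The larger of these two times is $\Omega(\frac1\Delta\log\frac n\epsilon)$. $\square$

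**Remark 1.** If $h>2$, the linearization of (2) at $[v_1,\dots,v_k]$ has the eigenvalue $1-h<-1$. Our step-size range therefore reaches the stability threshold.

## 5 Gap-Independent Analysis

**Theorem 2.** *For every symmetric $A$, with probability at least $1-\delta$, we have*

$$\operatorname{err}(X_t)\le\epsilon\qquad\text{and}\qquad\lambda_{\max}\big((X_t^\perp)^\top AX_t^\perp\big)\le\lambda_{k+1}+\epsilon L$$

*for all $t\ge\frac C\epsilon\big(\log\frac n\delta+\chi_k(1/\epsilon)\big)$.*

**Proof.** By Fact 1(1), it suffices to prove the conclusions at one time of the stated order.

**Case 1: $k=1$.** By (3), each step multiplies $v_1^\top X_t$ by $(1+\mathcal E_t)/\sqrt{1+\|G_t\|^2}$. Since $|v_1^\top X_T|\le1$, Fact 1(2) gives

$$T\log(1+\mathcal E_T)\le\log\frac1{|v_1^\top X_0|}+\frac12\sum_t\|G_t\|^2\le\log\frac1{|v_1^\top X_0|}+\frac2\sigma .$$

With probability at least $1-\delta$ we have $|v_1^\top X_0|\ge\delta/\sqrt n$, and then $\mathcal E_T\le\frac CT\log\frac n\delta$. Moreover $\operatorname{tr}N_T=\sum_{i\ge2}\lambda_i+\mathcal E_T$, so Cauchy interlacing gives $\nu(T)\le\lambda_2+\mathcal E_T$.

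**Case 2: $k\ge2$.** Represent a variation $\dot X_t$ of the subspace by $\xi_t=(X_t^\perp)^\top\dot X_t$. Let $\Phi_t:\xi_0\mapsto\xi_t$ be the derivative of $t$ steps of RGD. Its operator norm is taken with respect to the Frobenius norm.

**Lemma 3.** *For every trajectory and every $\theta\ge0$, we have $2\|\Phi_t\|^2\ge(1+\theta)^{2t}(\gamma_t-\theta)$.*

**Lemma 4.** *Let $\Lambda\ge\max\{k,4\}$. Let $\mathcal G_j$ be the event that $\gamma_{2^i}\le\Lambda/2^i$ for $0\le i\le j$. Then*

$$\mathbb E\big[\|\Phi_{2^{j+1}}\|\,\mathbf 1_{\mathcal G_j}\big]\le n^3\exp\big(C(j+1)\sqrt{k\Lambda}\,\log^2\Lambda\big).$$

Let $T=2^p$ with $p\ge8$. The event $\mathcal G_0$ is certain, because $\gamma_t\le2$. On $\mathcal G_j\setminus\mathcal G_{j+1}$, apply Lemma 3 with $t=2^{j+1}$ and $\theta=\Lambda/(2t)$. Here $\theta<\gamma_t/2\le1$, so $1+\theta\ge2^\theta$ and $\|\Phi_t\|^2\ge2^\Lambda/t$. Lemma 4 and Markov's inequality yield

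$$\Pr(\mathcal G_p^c)\le p\,n^3\,2^{(p-\Lambda)/2}\exp\big(Cp\sqrt{k\Lambda}\log^2\Lambda\big).$$

Choose

$$\Lambda=C_0\big(\log\tfrac n\delta+\psi(p)\big),\qquad\psi(p)=kp^2\log^4(kp).$$

For large $C_0$, the ratio $\Lambda/\log^4\Lambda$ exceeds any prescribed constant multiple of $kp^2$. The exponential factor is then at most $2^{\Lambda/4}$, and $\Pr(\mathcal G_p^c)\le\delta$.

On $\mathcal G_p$ we have $\gamma_T\le\Lambda/T$. By Fact 1(3), some $s\in[2T,3T]$ satisfies $\|G_s\|_F\le C\sqrt{k\Lambda}/T\le C\Lambda/T$. Weyl's inequality and (4) give

$$\max\Big\{\max_{i\le k}\big(\lambda_i-\mu_i(s)\big),\ \nu(s)-\lambda_{k+1}\Big\}\le\gamma_s+\|G_s\|_2\le C\Lambda/T.\tag{6}$$

It remains to choose $T$. Let $p_0$ be the least integer with $2^{p_0}\ge C_1\chi_k(1/\epsilon)/\epsilon$, where $C_1$ is large. Then $p_0=O(\log C_1\cdot\log(16k/\epsilon))$, so $\psi(p_0)/2^{p_0}=O(\epsilon\,C_1^{-1}\log^6C_1)$. Also $\psi(p)/2^p$ decreases for $p\ge8$. Take $T$ to be the least power of two above $\frac{C_1}\epsilon(\log\frac n\delta+\chi_k(1/\epsilon))$. The right side of (6) is then at most $h\epsilon$. $\square$

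**Remark 2.** By (5), $\operatorname{err}(X)\le d^2(X)$. Put $\tau=\max\{\Delta,\epsilon\}$. Theorems 1 and 2 show that, with probability at least $1-\delta$, we have $\operatorname{err}(X_T)\le\epsilon$ after

$$T=O\Big(\frac1\tau\Big(\log\frac n{\delta\epsilon}+\chi_k(1/\tau)\Big)\Big)$$

iterations. For $k=1$ this is the rate of [1], on twice the range of step-sizes.

**Remark 3.** Taking $\Delta=4\epsilon\le\frac14$ in Theorem 1(b) gives the worst-case lower bound $\Omega(\frac1\epsilon\log\frac nk)$. For constant $\delta$, Theorem 2 is therefore tight when $k=1$. For $k\ge2$ it is tight once $\log n\ge\chi_k(1/\epsilon)$. Likewise, Theorem 1(a) is tight for $n\ge Ck$ once $\log\frac n\epsilon\ge\chi_k(1/\Delta)$.

## 6 Projection Versus Search

Subspace iteration and projected gradient descent produce the column space of $q(A)X_0$ for a scalar polynomial $q$. For $k=1$ so does RGD, but for blocks this fails. Take

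$$A=\operatorname{diag}(1,\tfrac23,\tfrac13,0),\qquad\eta=1,\qquad X_0=\big[\tfrac12(1,1,1,1)^\top,\ \tfrac1{\sqrt2}(0,0,1,-1)^\top\big].$$

The top $2\times2$ block of $q(A)X_0$ has rank at most one for every $q$. The top block of $Y_0$ has columns $(\frac34,\frac7{12})^\top$ and $-\frac1{12\sqrt2}(1,1)^\top$, so it has rank two.

For projection methods, the bad starting points are those with $\det([v_1,\dots,v_k]^\top X_0)=0$. Block RGD does not preserve this set. Lemmas 3 and 4 bound the probability of a slow start without locating the slow starts.

## 7 Conclusions

Randomly initialized block RGD with a constant step-size converges at the rate known for a single vector, up to the additive term $\chi_k$. This term does not depend on $n$, and in the gap-dependent bound it does not depend on $\epsilon$. We have not shown that it is necessary, so for $k\ge2$ our bounds are tight only in the ranges of Remark 3. Whether $\chi_k$ can be removed remains open.

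# Supplementary Material

A superscript $+$ denotes the next iterate. Recall that $0\preceq B\preceq h$, so the same bounds hold for $M$, $N$ and $D$.

## A Proof of Fact 1

Multiplying out $B^+=\mathcal U^\top B\,\mathcal U$ gives

$$RM^+R=M+G^\top(2+N)G,\qquad\tilde RN^+\tilde R=N-G(2-M)G^\top.\tag{7}$$

(1) For $\theta\in[0,2]$, (7) implies $R(M^+-\theta)R\succeq M-\theta$ and $\tilde R(N^+-\theta)\tilde R\preceq N-\theta$. Take $\theta=\mu_i$ in the first inequality and $\theta=\nu$ in the second, and apply the Courant–Fischer theorem.

(2) By (7) and $\|G\|_2\le h/2<1$,

$$\operatorname{tr}M^+-\operatorname{tr}M=\operatorname{tr}\big(R^{-2}G^\top(2+N)G\big)-\operatorname{tr}(R^{-2}G^\top GM)\ge(2-h)\operatorname{tr}(R^{-2}G^\top G)\ge\tfrac\sigma2\|G\|_F^2 .$$

(3) Let $s\ge t$, and let $P$ project onto a top-$k$ eigenspace of $B_s$. By (4),

$$\sum_{i\le k}\lambda_i=\operatorname{tr}(PD_s)+\operatorname{tr}\big(P(B_s-D_s)\big)\le\operatorname{tr}M_s+k\gamma_t+\sqrt{2k}\,\|G_s\|_F .$$

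Thus $u_s=\mathcal E_s-k\gamma_t$ satisfies $u_s\le\sqrt{2k}\|G_s\|_F$. If $u_{2t}>0$, part (2) gives $0<u_{s+1}\le u_s-\sigma u_s^2/(4k)$ for $t\le s<2t$. Hence $1/u_{s+1}\ge1/u_s+\sigma/(4k)$. In either case $\mathcal E_{2t}\le k\gamma_t+4k/(\sigma t)$. Now sum part (2) over $s\ge2t$. $\square$

## B Proof of Lemma 3

On $\mathbb R^{(n-k)\times k}$ define the self-adjoint operators

$$H\xi=N\xi-\xi M,\qquad K\xi=G\xi^\top G,\qquad\mathcal R\xi=\tilde R\xi R .$$

Note that $\lambda_{\max}(H)=\nu-\mu_k$.

We first compute the derivative of one step. A variation of $X$ within its column space does not change the next subspace. For $\dot X=X^\perp\xi$, differentiating $Y=X+AX-XX^\top AX$ gives

$$Q^\top\dot Y=\begin{pmatrix}-\xi^\top G\\ \xi+H\xi\end{pmatrix}.$$

Therefore $\xi^+=\tilde R^{-1}[-G,\ I]\,Q^\top\dot Y R^{-1}=\mathcal L\xi$, where $\mathcal L=\mathcal R^{-1}(1+H+K)$.

Put $\alpha=1+\theta$. We claim that

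$$\mathcal L(H-\theta)\mathcal L^*\succeq\alpha^2(H^+-\theta).\tag{8}$$

Let $W=H+K-\theta$, so that $\mathcal R\mathcal L=\alpha+W$. Expanding gives

$$(\alpha+W)(H-\theta)(\alpha+W)=\alpha^2(H-\theta)+W(2+\theta+H)W-\alpha(WK+KW).\tag{9}$$

Fix $\xi$, and put $Z=\xi^\top G$ and $w=W\xi$. Then $K\xi=GZ$. By (7),

$$\langle\xi,\mathcal RH^+\mathcal R\xi\rangle=\operatorname{tr}\big[(\xi^\top N\xi-Z(2-M)Z^\top)(I+G^\top G)\big]-\operatorname{tr}\big[(\xi^\top\xi+ZZ^\top)(M+G^\top(2+N)G)\big].$$

The first trace is at most $\operatorname{tr}(\xi^\top N\xi)+2\|\xi G^\top\|_F^2-\operatorname{tr}(Z(2-M)Z^\top)$. The second is at least $\operatorname{tr}(\xi^\top\xi M)+2\|\xi G^\top\|_F^2+\operatorname{tr}(Z^\top MZ)$. Since $\mathcal R^2\succeq1$, it follows that

$$\langle\xi,\mathcal R(H^+-\theta)\mathcal R\xi\rangle\le\langle\xi,(H-\theta)\xi\rangle-\langle Z,MZ+Z(2-M)\rangle.\tag{10}$$

Conjugate (8) by $\mathcal R$. By (9) and (10), the difference between its two sides, evaluated at $\xi$, is at least

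$$\langle w,(2+H)w\rangle-2\alpha\langle w,GZ\rangle+\alpha^2\langle Z,MZ+Z(2-M)\rangle .$$

With $V=\binom{-\alpha Z}{w}$, this equals $\langle V,BV\rangle+\langle V,V(2-M)\rangle$, which is nonnegative. This proves (8).

Iterating (8) gives $\Phi_t(H_0-\theta)\Phi_t^*\succeq\alpha^{2t}(H_t-\theta)$. The lemma follows from $H_0-\theta\preceq2$. $\square$

## C Proof of Lemma 4

We split time into few intervals on which $B_t$ is nearly constant. We then follow a curve of initial points through these intervals, cutting it into pieces with bounded holomorphic extensions. The number of pieces bounds the length of the image curve. In this section, matrix norms without a subscript are Frobenius norms.

### C.1 The iteration near a fixed point

We have $\mathcal U(B)=\phi(\Omega)$, where

$$\Omega=\begin{pmatrix}0&-G^\top\\G&0\end{pmatrix},\qquad\phi(w)=(1+w)(1-w^2)^{-1/2}.$$

The Taylor coefficients of $\phi$ lie in $[0,1]$. Let $B$ be real with $0\preceq B\preceq h$, and let $x$ be complex symmetric with $\|x\|\le\sigma/4$. Then $\|\Omega(B+x)\|_2\le1-\sigma/4$. The power series therefore extends $\mathcal U$ and $\mathcal T(B)=\mathcal U(B)^\top B\,\mathcal U(B)$ holomorphically to this ball, and

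$$\|\mathcal U(B+x)-\mathcal U(B)\|+\|\mathcal T(B+x)-\mathcal T(B)\|\le C\|x\|.\tag{11}$$

By Cauchy's estimates, the second derivative of $\mathcal T$ has norm at most $\kappa$ when $\|x\|\le\sigma/8$, where $\kappa\ge1/\sigma$ depends only on $\sigma$. Fix

$$\rho=1/(100\kappa),\qquad\text{so that }12\rho\le\sigma/8 .$$

Every real $D=\operatorname{diag}(M,N)$ with $0\preceq D\preceq h$ is a fixed point of $\mathcal T$, and

$$\mathcal T(D+x)=D+Sx+\Psi(x),\qquad\Psi(0)=0,\quad\Psi'(0)=0,\quad\|\Psi''\|\le\kappa.\tag{12}$$

The operator $S$ fixes the diagonal blocks of $x$ and maps its lower-left block $\xi$ to $\xi+N\xi-\xi M$. Thus $S$ is self-adjoint, with spectrum in $[-1,1+\gamma]$, where $\gamma=\max\{\lambda_{\max}(N)-\lambda_{\min}(M),0\}$.

Let $\omega\ge1$, and let $\Pi$ be the spectral projector of $S$ for $[-1,\omega]$. Suppose $w_{i+1}=Sw_i+g_i$ for $0\le i<m$. Solving forward on the range of $\Pi$ and backward on the range of $\Pi^\perp=1-\Pi$ gives

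$$w_i=S^i\Pi w_0+\sum_{l<i}S^{i-1-l}\Pi g_l+S^{i-m}\Pi^\perp w_m-\sum_{l\ge i}S^{i-1-l}\Pi^\perp g_l .$$

Consequently,

$$\omega^{m-i}\|w_i\|\le\omega^m\|\Pi w_0\|+\|\Pi^\perp w_m\|+\sum_{l<m}\omega^{m-l}\|g_l\|.\tag{13}$$

### C.2 Splitting time

Call a time interval $[a,a+m]$ *quiet* if $\|B_s-D_a\|\le\rho/(2m)$ for all integers $s$ in it.

**Lemma 5.** *Let $t\ge4$ be a power of two, and suppose $t\sum_{s\ge t/2}\|G_s\|^2\le b$ with $b\ge1$. Then $[t,2t]$ splits into at most $C\sqrt b$ intervals, each of which is quiet or has length one. Their lengths are powers of two in $[t/(Cb),t/2]$.*

**Proof.** Put $\rho_1=\rho/12$. Call a dyadic interval $[a,a+m]\subset[t,2t]$ with $m\le t/2$ *heavy* if

$$\sum_{s=a-m}^{a+2m}\|G_s\|^2>\rho_1^2/m .$$

Start with the two halves of $[t,2t]$, and repeatedly bisect heavy intervals of length at least two.

For given $m$, each $s$ occurs in at most four of these sums. So there are at most $\min\{t/m,\ 4mb/(\rho_1^2t)\}$ heavy intervals of length $m$. Summing over powers of two shows that there are $O(\sqrt b)$ bisections. A heavy interval has $m>\rho_1^2t/b$, which gives the lower bound on the lengths.

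It remains to show that an interval that is not heavy is quiet. Expand (12) at $D_s$ and take diagonal blocks. For $s\in[a-m,a+2m]$ this gives $\|D_{s+1}-D_s\|\le\kappa\|G_s\|^2$. Hence $\|D_s-D_a\|\le\rho_1/m$ on that range.

Now expand at $D_a$, and put $x_s=B_s-D_a$. Summing over the same range,

$$\sum\|x_s\|^2\le\frac{(3m+1)\rho_1^2}{m^2}+\frac{2\rho_1^2}m\le\frac{6\rho_1^2}m,\qquad\sum\|\Psi(x_s)\|\le\frac{3\kappa\rho_1^2}m\le\frac{\rho_1}m .$$

So there are $s_-\in[a-m,a]$ and $s_+\in[a+m,a+2m]$ with $\|x_{s_\pm}\|\le\sqrt6\rho_1/m$. Apply (13) on $[s_-,s_+]$ with $\omega=1$. It gives $\|x_s\|\le(2\sqrt6+1)\rho_1/m\le\rho/(2m)$. $\square$

### C.3 Cutting a curve

For a compact real interval $J$, let $\hat J$ be the open complex disc with the same center and radius $|J|$. If $J'\subset J$, then $\hat J'\subset\hat J$.

We use two classical results.

- *John's theorem.* A real normed space of dimension $d$ has a Euclidean norm $|\cdot|$ with $|v|\le\|v\|\le\sqrt d\,|v|$.
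- *Markov's polynomial inequality.* A polynomial $P$ of degree at most $r$ satisfies $\max_J\|P'\|\le\frac{2r^2}{|J|}\max_J\|P\|$. The vector-valued form follows from the scalar form by applying linear functionals.

**Lemma 6.** *Let $F$ be a holomorphic map from $\hat J$ to a finite-dimensional complex normed space, with $\|F\|\le e^\beta$ and $\beta\ge1$. Then $\{s\in J:\|F(s)\|\le1\}$ is covered by at most $C\beta^4$ intervals $J'\subset J$ such that $\|F\|\le2$ on $\hat J'$.*

**Proof.** Rescale so that $J=[-1,1]$. A Taylor polynomial $P$ of degree $r=O(\beta)$ satisfies $\|F-P\|\le\frac14$ for $|z|\le\frac32$. Apply John's theorem to the real span of its coefficients. The set $\{s\in J:|P(s)|\le\frac54\}$ contains the set to be covered. It has at most $2r+1$ components, because $|P(s)|^2$ is a real polynomial of degree at most $2r$.

On a component $J_0$ of positive length we have $\|P\|\le2\sqrt{r+1}$. Hence $\|P^{(l)}\|\le2\sqrt{r+1}\,(2r^2/|J_0|)^l$ there. Cut $J_0$ into $\lceil Cr^{5/2}\rceil$ equal parts $J'$. For $s\in J'$ and $z\in\hat J'$, we have $|z|\le\frac32$, and Taylor's formula gives

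$$\|P(z)-P(s)\|\le2\sqrt{r+1}\,\big(e^{3r^2|J'|/|J_0|}-1\big)\le\tfrac12 .$$

Keep the parts that contain a point with $\|F(s)\|\le1$. On their discs, $\|F\|\le\frac54+\frac12+\frac14=2$. A one-point component at which $\|F\|\le1$ is covered by one short interval, by continuity. $\square$

The next lemma carries a curve through a quiet interval. Although distances may grow by a factor $e^\Lambda$, only $\exp(O(\log^2\Lambda))$ pieces are needed. For a sequence indexed by $0\le i\le m$ or by $0\le i<m$, write

$$|w|_\omega=m\max_i\omega^{m-i}\|w_i\| .$$

**Lemma 7.** *In (12), suppose $\gamma\le\Lambda/m$ with $\Lambda\ge4$. Let $x_0(z)$ be holomorphic on $\hat J$ with $\|x_0\|\le\rho/m$, and consider the orbit $x_{i+1}=Sx_i+\Psi(x_i)$ for $0\le i<m$. Let $\Sigma\subset J$ be a set on which the orbit is defined and $|x|_1\le\rho$. Then $\Sigma$ is covered by at most $\exp(C\log^2\Lambda)$ intervals $J'\subset J$ such that the orbit is defined and holomorphic on $\hat J'$, with $|x|_1\le12\rho$ there.*

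**Proof.** We alternate Newton steps with Lemma 6.

*Linear estimate.* Suppose $|y|_1\le8\rho$ and $w_{i+1}=Sw_i+\Psi'(y_i)w_i+g_i$. Since $\|\Psi'(y_i)\|\le8\kappa\rho/m\le1/(2m)$, (13) implies

$$|w|_\omega\le2m\big(\omega^m\|\Pi w_0\|+\|\Pi^\perp w_m\|+|g|_\omega\big).\tag{14}$$

The linear map $w\mapsto(\Pi w_0,\Pi^\perp w_m,g)$ is thus injective. It acts between spaces of equal dimension, so it is invertible. Its inverse depends holomorphically on $y$.

*Newton steps.* Put $\omega_j=\exp(2^j/m)$. At stage $j$ we construct a cover of $\Sigma$ by intervals $J'$, each carrying a holomorphic sequence $y^j(z)$ with

$$|y^j|_1\le8\rho\ \text{ on }\hat J',\qquad|y^j-x|_{\omega_j}\le3\rho\ \text{ on }\Sigma\cap J'.\tag{15}$$

At stage $0$, take $J$ itself and $y^0=0$.

Given $y=y^j$, let $\omega=\omega_{j+1}=\omega_j^2$, with associated projector $\Pi$. Define the holomorphic sequence $u=y^{j+1}$ on $\hat J'$ by

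$$u_{i+1}=Su_i+\Psi(y_i)+\Psi'(y_i)(u_i-y_i),\qquad\Pi u_0=\Pi x_0,\qquad\Pi^\perp u_m=0 .$$

Since $\|\Psi(y_i)-\Psi'(y_i)y_i\|\le\frac\kappa2\|y_i\|^2$, (14) gives

$$|u|_1\le2\omega^m(\rho+32\kappa\rho^2)\le4\rho\exp(2^{j+1})\qquad\text{on }\hat J'.$$

On $\Sigma\cap J'$, the difference $w=u-x$ satisfies the linear recursion above, with $\Pi w_0=0$, $\|\Pi^\perp w_m\|\le\rho/m$ and $\|g_i\|\le\frac\kappa2\|y_i-x_i\|^2$. Hence

$$|u-x|_{\omega_{j+1}}\le2\rho+\kappa|y-x|_{\omega_j}^2\le3\rho .$$

In particular $|u|_1\le4\rho$ there. Apply Lemma 6 to $u/(4\rho)$ in the norm $|\cdot|_1$. This gives (15) at stage $j+1$, and multiplies the number of intervals by at most $C2^{4(j+1)}$.

*Return to the true orbit.* Stop at the stage $q$ with $\Lambda\le2^q<2\Lambda$, and put $\omega=\omega_q$. Now $\|S\|\le\omega$, so $\Pi=1$ and $y_0^q=x_0$. The residual $r_i=y^q_{i+1}-Sy_i^q-\Psi(y_i^q)$ satisfies $\|r_i\|\le\frac\kappa2\|y_i^q-y_i^{q-1}\|^2$. By (15),

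$$m|r|_\omega\le\tfrac\kappa2(6\rho)^2\le\rho\ \text{ on }\Sigma\cap J',\qquad m|r|_\omega\le\tfrac\kappa2(16\rho)^2e^{2\Lambda}\le\rho e^{3\Lambda}\ \text{ on }\hat J'.$$

One more application of Lemma 6 ensures $m|r|_\omega\le2\rho$ on every disc.

On these discs we show by induction on $i$ that $m\omega^{m-i}\|x_i-y_i^q\|\le4\rho$. If this holds for all $l<i$, then $x_l$ and $y_l^q$ lie in the ball of radius $12\rho/m$. On that ball $\Psi$ has Lipschitz constant at most $12\kappa\rho/m$. Solving forward from $x_0=y^q_0$ gives

$$m\omega^{m-i}\|x_i-y_i^q\|\le12\kappa\rho\cdot4\rho+m|r|_\omega\le4\rho .$$

So the orbit is defined and holomorphic, and $|x|_1\le12\rho$. The number of intervals is at most $C\Lambda^4\prod_{j\le q}(C2^{4j})\le\exp(C\log^2\Lambda)$. $\square$

### C.4 Counting the pieces

Fix an orthogonal $Q$ and a matrix unit $E\in\mathbb R^{(n-k)\times k}$. Consider the initial frames

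$$Q_0(s)=Q\exp\left(s\begin{pmatrix}0&-E^\top\\E&0\end{pmatrix}\right),\qquad s\in[0,1],$$

and put $T=2^{j+1}$.

*Itineraries.* Suppose the trajectory from $Q_0(s)$ lies in $\mathcal G_j$. For $t=2^i$ with $2\le i\le j$, Fact 1(3) at time $t/4$ shows that Lemma 5 applies with $b=Ck\Lambda$. Use unit intervals up to time $\min\{4,T\}$. This splits $[0,T]$ into at most

$$\ell=C(j+1)\sqrt{k\Lambda}$$

intervals, each quiet or of length one. Call this partition the *itinerary* of $s$. Since $k\le\Lambda$, each successive length has $O(\log\Lambda)$ possible values. So there are at most $(C\log\Lambda)^\ell$ itineraries. Fix one, and let $\Sigma$ be the set of parameters that have it.

*Charts.* Call $J\subset[0,1]$ a *chart at time $a$* if $Q_a$ extends holomorphically to $\hat J$ and, with $B_a=Q_a^\top AQ_a$,

$$\|Q_a(z)\|_2\le2,\qquad\|B_a(z)-B_a(z')\|\le\frac\rho{2(a+1)}\qquad(z,z'\in\hat J).\tag{16}$$

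Suppose (16) holds with both bounds multiplied by some $\Gamma\ge1$. Then cutting $J$ into $\lceil C\Gamma\rceil$ equal parts produces charts. This follows from Cauchy's estimate and the orthogonality of $Q_a$ at real parameters. In particular, $C$ charts cover $[0,1]$ at time $0$.

Let $[a,a+m]$ be an interval of the itinerary, and let $J$ be a chart at time $a$ that meets $\Sigma$. We cover $\Sigma\cap J$ by charts at time $a+m$.

If $m=1$, then (11) gives (16) at time $a+1$ with $\Gamma=C$.

Otherwise the time interval is quiet for every parameter in $\Sigma$. It lies in some $[t,2t]$ with $t/(Ck\Lambda)\le m\le t/2$. Pick $s_0\in\Sigma\cap J$, and put $D=D_a(s_0)$ and $x_0(z)=B_a(z)-D$. The hypotheses of Lemma 7 hold:

- By Fact 1(1) and the definition of $\mathcal G_j$, we have $\gamma\le\Lambda/t\le\Lambda/m$.
- By (16), $\|x_0\|\le\rho/(2m)$ on $\hat J$.
- For $s\in\Sigma\cap J$, quietness and (16) give $\|B_{a+i}(s)-D\|\le\frac\rho{2m}+\|D_a(s)-D_a(s_0)\|\le\frac\rho m$.

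On each disc supplied by Lemma 7,

$$Q_{a+m}=Q_a\,\mathcal U(D+x_0)\cdots\mathcal U(D+x_{m-1}),\qquad B_{a+m}=D+x_m .$$

Since $\mathcal U(D)=I$, (11) gives $\|Q_{a+m}\|_2\le2(1+C/m)^m\le C$. The matrix $B_{a+m}$ varies by at most $24\rho/m$. So (16) holds at time $a+m$ with $\Gamma\le Ct/m\le Ck\Lambda$.

Each interval of the itinerary therefore multiplies the number of charts by at most $\exp(C\log^2\Lambda)$. Summing over itineraries, the parameters whose trajectories lie in $\mathcal G_j$ are covered by at most $\exp(C\ell\log^2\Lambda)$ charts at time $T$.

*Averaging.* The matrix $\Phi_TE$ is the lower-left block of $Q_T(s)^\top Q_T'(s)$. On a chart $J$, Cauchy's estimate gives $\|Q_T'(s)\|_2\le4/|J|$, so $\int_J\|\Phi_TE\|\,ds\le4\sqrt n$. Thus, for every $Q$,

$$\int_0^1\|\Phi_TE\|\,\mathbf 1_{\mathcal G_j}\,ds\le4\sqrt n\,\exp(C\ell\log^2\Lambda).$$

Now let $Q$ be Haar distributed. Then $Q_0(s)$ is Haar distributed for each $s$, so the expectation of the left side is $\mathbb E[\|\Phi_TE\|\mathbf 1_{\mathcal G_j}]$. Finally, $\|\Phi_T\|\le\sum_E\|\Phi_TE\|$, where the sum has $k(n-k)\le n^2/4$ terms. This proves Lemma 4. $\square$
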